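# A Short Proof of the Che–Pan Convergence Theorem for a Viscosity Hybrid Steepest Descent Method with Relaxed Cocoercive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Pan proved that a viscosity hybrid steepest descent method in a real Hilbert space converges strongly to a common solution of equilibrium problems, variational inequalities, and fixed point problems for strict pseudocontractions and a nonexpansive semigroup, provided that such a solution exists. We give a short elementary proof of their theorem. They assume that the operators in the variational inequalities are $\omega_i$-Lipschitz and relaxed $(\mu_i,\nu_i)$-cocoercive with $\nu_i>\mu_i\omega_i^2$. This makes the projection step a strict contraction, and convergence follows from one linear inequality for the error. Of their conditions on the control sequences, we need only that the viscosity parameters tend to zero, the two relaxation parameters stay away from one, and the step sizes remain in a compact part of the admissible interval. The same inequality gives error bounds.

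## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. A bifunction $F:C\times C\to\mathbb R$ and a mapping $B:C\to H$ determine an equilibrium problem and a variational inequality, with solution sets

$$
\begin{aligned}
\operatorname{EP}(F)&=\{p\in C: F(p,y)\ge0\ \text{for all } y\in C\},\\
\operatorname{VI}(C,B)&=\{p\in C:\langle Bp,y-p\rangle\ge0\ \text{for all } y\in C\}.
\end{aligned}
$$

We use the following terminology, in which each inequality is required for all $x,y\in C$.

(1) $B$ is *$\omega$-Lipschitz*, where $\omega>0$, if $\|Bx-By\|\le\omega\|x-y\|$. It is *nonexpansive* if this holds with $\omega=1$.

(2) $B$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if
$$\langle Bx-By,x-y\rangle\ge-\mu\|Bx-By\|^2+\nu\|x-y\|^2.$$

(3) $T:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if
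$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2.$$

(4) A *nonexpansive semigroup* on $C$ is a family $\Gamma=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits $s\mapsto T(s)x$. Its common fixed point set is $\operatorname{Fix}(\Gamma)$.

Yamada [2] introduced the hybrid steepest descent method for variational inequalities over fixed point sets. Marino and Xu [3] studied the viscosity iteration

$$x_{n+1}=\varepsilon_n rf(x_n)+(I-\varepsilon_nA)Tx_n,$$

where $T$ is nonexpansive, $f$ is a contraction, and $A$ is a strongly positive bounded linear operator. S. Takahashi and W. Takahashi [4] combined viscosity approximation with the resolvent $J^F_\tau$ of a bifunction. Kangtunyakarn [5] constructed mappings $S_n$ from an infinite family $\{T_j\}$ of strict pseudocontractions. Both $J_\tau^F$ and $S_n$ are recalled in Section 2.

In 2013, Che and Pan [1] joined these constructions in the scheme

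$$
\begin{aligned}
u_n&=J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\
w_n&=\frac1{t_n}\int_0^{t_n}T(s)S_nu_n\,ds,\\
z_n&=P_C(w_n-\alpha_nDw_n),\\
y_n&=\varepsilon_nrf(x_n)+\beta_nx_n+\big((1-\beta_n)I-\varepsilon_nA\big)z_n,\\
x_{n+1}&=\gamma_nx_n+(1-\gamma_n)y_n.
\end{aligned}\tag{1}
$$

Here $D=\sum_{i=1}^N\delta_iA_i$ is a convex combination of $\omega_i$-Lipschitz, relaxed $(\mu_i,\nu_i)$-cocoercive mappings with $\nu_i>\mu_i\omega_i^2$. Their main result [1, Theorem 16] asserts that, under a list of control conditions, $\{x_n\}$ converges strongly to a point of

$$
\Theta=\operatorname{Fix}(\Gamma)\cap\bigcap_{j=1}^\infty\operatorname{Fix}(T_j)\cap\bigcap_{k=1}^M\operatorname{EP}(F_k)\cap\bigcap_{i=1}^N\operatorname{VI}(C,A_i),\tag{2}
$$

which is assumed nonempty. Their proof occupies formulas (66)–(148) of [1]. It establishes $\|x_{n+1}-x_n\|\to0$ through Suzuki's lemma, shows that several residuals vanish, and identifies weak cluster points by means of an ergodic lemma, Opial's condition, and maximal monotonicity.

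The strength of the assumption $\nu>\mu\omega^2$ has been noticed before. Saeidi [6] showed that it gives the variational inequality exactly one solution, and pointed out that various algorithms based on it are less general than they appear. The work closest to ours is that of Agarwal, Soori, and O'Regan [7, 8], who shortened convergence proofs for related schemes. They follow the original proof until it yields a relation $\|Bx_n-Bp\|\to0$, and then conclude from $\|Bx-By\|\ge(\nu-\mu\omega^2)\|x-y\|$. In [8] they also use a contraction property to obtain uniqueness of the solution. Carried over to (1), their argument would retain the proof in [1] up to formula (104), including the estimates of successive differences and Suzuki's lemma. More recently, Sulaver [9] removed variation conditions on the parameters of a different viscosity scheme with inverse-strongly monotone operators. The solution set there need not be a singleton, and the proof uses weak cluster points.

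In this paper we apply the contraction property directly to the iterates. For $p\in\Theta$, the first two lines of (1) do not increase the distance to $p$, and the third reduces it by a fixed factor. The last two lines form a convex combination with a perturbation of order $\varepsilon_n$. This proves the whole theorem without comparing consecutive iterates, estimating residuals, or using weak convergence.

The individual estimates are known. Contractivity of a projected step is classical [10] and was used for relaxed cocoercive mappings in [11]. Our estimate for $S_n$ is a one-point form of the nonexpansiveness in [5]. The last step is the argument behind Ostrowski's stability theorem for inexact iterations of a contraction [12]. Our contribution is to show that these estimates suffice for (1), and under fewer hypotheses than in [1].

## 2. Preliminaries

The metric projection $P_C:H\to C$ is nonexpansive, and for $x\in H$ and $p\in C$,

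$$p=P_Cx\iff\langle x-p,y-p\rangle\le0\quad\text{for all }y\in C.\tag{3}$$

If $a,b,c\ge0$ and $a+b+c=1$, then for $X,Y,Z\in H$,

$$\|aX+bY+cZ\|^2\le a\|X\|^2+b\|Y\|^2+c\|Z\|^2-ab\|X-Y\|^2.\tag{4}$$

Indeed, expansion shows that the right side exceeds the left by $ac\|X-Z\|^2+bc\|Y-Z\|^2$.

The bifunctions are subject to the usual conditions, for all $x,y,v\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tv+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The following standard result serves only to define the first line of (1).

**Lemma 1** (see [13, 14]). *If $F$ satisfies (A1)–(A4), then for each $\tau>0$ and $x\in H$ there is exactly one point $u\in C$, denoted by $J^F_\tau x$, such that*

$$F(u,y)+\frac1\tau\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.\tag{5}$$

For $j\ge1$, let $T_j:C\to C$ be a $k_j$-strict pseudocontraction, and choose weights with

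$$\alpha_1^j,\alpha_2^j,\alpha_3^j\ge0,\qquad\alpha_1^j+\alpha_2^j+\alpha_3^j=1,\qquad\alpha_2^j\ge k_j.\tag{6}$$

Following [5], define self-mappings of $C$ by $U_{n,n+1}=I$ and

$$U_{n,j}=\alpha_1^jT_jU_{n,j+1}+\alpha_2^jU_{n,j+1}+\alpha_3^jI\quad(j=n,\dots,1),\qquad S_n=U_{n,1}.\tag{7}$$

## 3. Main Results

The first lemma deals with the first two lines of (1), and the second with the third line.

**Lemma 2.**

(a) *If $F$ satisfies (A1)–(A4) and $p\in\operatorname{EP}(F)$, then $\|J^F_\tau x-p\|\le\|x-p\|$ for $x\in H$ and $\tau>0$.*

(b) *If $S_n$ is given by (6)–(7) and $p\in\bigcap_j\operatorname{Fix}(T_j)$, then $\|S_nx-p\|\le\|x-p\|$ for $x\in C$.*

(c) *If $\Gamma$ is a nonexpansive semigroup on $C$, $p\in\operatorname{Fix}(\Gamma)$, $x\in C$, and $t>0$, then $w=\frac1t\int_0^tT(s)x\,ds$ lies in $C$ and $\|w-p\|\le\|x-p\|$.*

*Proof.* (a) Put $u=J^F_\tau x$. By (5) and (A2),

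$$\langle p-u,u-x\rangle\ge-\tau F(u,p)\ge\tau F(p,u)\ge0.$$

Expanding $\|(p-u)+(u-x)\|^2$ gives $\|p-x\|^2\ge\|p-u\|^2$.

(b) Put $v=U_{n,j+1}x$. Since $T_jp=p$, we have $\|T_jv-p\|^2\le\|v-p\|^2+k_j\|T_jv-v\|^2$. So (4) gives

$$\|U_{n,j}x-p\|^2\le(\alpha_1^j+\alpha_2^j)\|v-p\|^2+\alpha_3^j\|x-p\|^2-\alpha_1^j(\alpha_2^j-k_j)\|T_jv-v\|^2.$$

By (6), the inequality $\|v-p\|\le\|x-p\|$ therefore implies $\|U_{n,j}x-p\|\le\|x-p\|$. Downward induction from $U_{n,n+1}x=x$ proves the claim.

(c) The integrand is continuous and takes values in the closed convex set $\{y\in C:\|y-p\|\le\|x-p\|\}$. Its average lies in the same set. □

**Lemma 3.** *For $1\le i\le N$, let $A_i:C\to H$ be $\omega_i$-Lipschitz and relaxed $(\mu_i,\nu_i)$-cocoercive with $\nu_i>\mu_i\omega_i^2$. Let $\delta_i>0$ have sum $1$, and put*

$$D=\sum_{i=1}^N\delta_iA_i,\qquad m=\sum_{i=1}^N\delta_i(\nu_i-\mu_i\omega_i^2),\qquad L=\sum_{i=1}^N\delta_i\omega_i^2.$$

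*If $0<g_1\le g_2<2m/L$, there is $q\in[0,1)$ such that*

$$\|P_C(w-\alpha Dw)-p\|\le q\|w-p\|$$

*for all $w\in C$, $\alpha\in[g_1,g_2]$, and $p\in\bigcap_i\operatorname{VI}(C,A_i)$.*

*Proof.* Averaging the inequalities $\langle A_ip,y-p\rangle\ge0$ and using (3), we get $p=P_C(p-\alpha Dp)$. The assumptions on $A_i$ and the convexity of $\|\cdot\|^2$ give

$$\langle Dw-Dp,w-p\rangle\ge m\|w-p\|^2,\qquad\|Dw-Dp\|^2\le L\|w-p\|^2.$$

Hence

$$\|P_C(w-\alpha Dw)-p\|^2\le\|(w-p)-\alpha(Dw-Dp)\|^2\le\big(1-\alpha(2m-\alpha L)\big)\|w-p\|^2.$$

Since $\alpha(2m-\alpha L)\ge g_1(2m-g_2L)>0$, we may take $q=\sqrt{\max\{0,\,1-g_1(2m-g_2L)\}}$. □

We can now prove the convergence theorem.

**Theorem 4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F_1,\dots,F_M$ satisfy (A1)–(A4), and let $\Gamma$ be a nonexpansive semigroup on $C$. Let $T_j:C\to C$ be $k_j$-strict pseudocontractions with $S_n$ given by (6)–(7), and let $A_i,\delta_i,D,m,L$ be as in Lemma 3. Let $f:H\to H$ be $\eta$-Lipschitz, let $A$ be a bounded linear operator on $H$, and let $r>0$. Assume that the set $\Theta$ in (2) is nonempty.*

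*Let $\{x_n\}$ be generated by (1) from $x_1\in H$, where $t_n>0$, $r_{k,n}>0$, $\varepsilon_n\ge0$, $\beta_n,\gamma_n\in[0,1]$, and*

(C1) $\varepsilon_n\to0$;

(C2) $\limsup_n\beta_n<1$ *and* $\limsup_n\gamma_n<1$;

(C3) $\{\alpha_n\}\subset[g_1,g_2]\subset(0,2m/L)$.

*Then $\Theta$ consists of a single point $z$, and $x_n\to z$ strongly. In particular, $z$ is the unique solution in $\Theta$ of*

$$\langle(rf-A)z,p-z\rangle\le0\quad\text{for all }p\in\Theta,\tag{8}$$

*and $z$ minimizes $\frac12\langle Ax,x\rangle-h(x)$ over $\Theta$ whenever $h$ is a potential function for $rf$.*

*Proof.* Fix any $p\in\Theta$, and put

$$d_n=\|x_n-p\|,\qquad\sigma=\|rf(p)-Ap\|,\qquad K=r\eta+\|A\|.$$

*Step 1. An inequality for the error.* By Lemmas 3 and 2,

$$\|z_n-p\|\le q\|w_n-p\|\le q\|S_nu_n-p\|\le q\|u_n-p\|\le qd_n.\tag{9}$$

In particular, $\|rf(x_n)-Az_n\|\le Kd_n+\sigma$. With $\lambda_n=(1-\beta_n)(1-\gamma_n)\in[0,1]$, the last two lines of (1) read

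$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_n+(1-\gamma_n)\varepsilon_n\big(rf(x_n)-Az_n\big).\tag{10}$$

Subtracting $p$ and taking norms gives

$$d_{n+1}\le\big(1-(1-q)\lambda_n+K\varepsilon_n\big)d_n+\sigma\varepsilon_n.$$

Now $\liminf_n\lambda_n>0$ by (C2), and $K\varepsilon_n\to0$ by (C1). So there are $\theta\in(0,1)$ and $n_0$ such that

$$d_{n+1}\le\theta d_n+\sigma\varepsilon_n\qquad(n\ge n_0).\tag{11}$$

*Step 2. Convergence.* Iterating (11), we obtain

$$d_n\le\theta^{\,n-l}d_l+\frac{\sigma}{1-\theta}\sup_{j\ge l}\varepsilon_j\qquad(n\ge l\ge n_0).$$

Letting $n\to\infty$ and then $l\to\infty$ shows that $x_n\to p$. The point $p\in\Theta$ was arbitrary, and a sequence has at most one limit. Thus $\Theta=\{z\}$ with $z=\lim_nx_n$. Both (8) and the minimization statement are immediate for a one-point set. □

*Remark 5.* Theorem 4 contains [1, Theorem 16] in full. The printed statement there has three evident slips. It omits the symbol "$\ne\emptyset$" from the assumption on $\Theta$, although the conclusion requires it. It writes $\alpha_2^j$ for the third weight $\alpha_3^j$. It also places an upper limit in front of (8), which does not depend on $n$.

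The hypotheses of [1] imply ours. Its weights lie in $(\sup_jk_j,1)$ and have sum $1$, which gives (6). Its conditions (i), (ii), and (iv), together with $\{\gamma_n\}\subset[c_1,c_2]\subset(0,1)$, give (C1)–(C3). The following assumptions of [1] are not needed:

- $\sum_n\varepsilon_n=\infty$, and the positive lower bounds on $\beta_n$, $\gamma_n$, and $r_{k,n}$;
- $t_n\to\infty$, and all conditions on successive differences of $\alpha_n$, $\beta_n$, $r_{k,n}$, and $t_n$;
- $T_j(\operatorname{Fix}(\Gamma))\subset\operatorname{Fix}(\Gamma)$, and the bound $\alpha_1^j+\alpha_2^j\le b<1$;
- $\eta<1$, self-adjointness and strong positivity of $A$, and the upper bound on $r$.

Theorems 17–19 of [1] follow by taking $T(s)=I$ and, respectively, $A_i=B$ for all $i$; $M=1$; and $A_i=B$, $T_j=I$ for all $i,j$.

Inequality (11) also gives the speed of convergence.

**Theorem 6.** *Under the hypotheses of Theorem 4, put $\sigma=\|rf(z)-Az\|$.*

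(a) *If $\sigma=0$, or if $\varepsilon_n=0$ for all large $n$, then $\|x_n-z\|=O(\theta^n)$ for some $\theta\in(0,1)$.*

(b) *If $\varepsilon_n>0$ and $\varepsilon_{n+1}/\varepsilon_n\to1$, then $\|x_n-z\|=O(\varepsilon_n)$. If also $\sigma>0$, then $\|x_n-z\|$ is not $o(\varepsilon_n)$.*

*Proof.* Part (a) is immediate from (11). For (b), put $e_n=\|x_n-z\|/\varepsilon_n$ and fix $\theta'\in(\theta,1)$. By (11), $e_{n+1}\le\theta'e_n+2\sigma$ for all large $n$, so $\{e_n\}$ is bounded. On the other hand, (9) and (10) give

$$(1-\gamma_n)\|rf(x_n)-Az_n\|\le\frac{\varepsilon_{n+1}}{\varepsilon_n}\,e_{n+1}+e_n.$$

The norm on the left tends to $\sigma$. By (C2), $e_n\to0$ is therefore possible only if $\sigma=0$. □

*Remark 7.* Since $\Theta$ is a singleton under the hypotheses of [1], the viscosity term makes no selection among solutions. When $\sigma>0$, the choice $\varepsilon_n=1/(n+1)$ gives an error that is $O(1/n)$ but not $o(1/n)$, whereas $\varepsilon_n=0$ gives geometric convergence. Our proof depends on the assumption $\nu_i>\mu_i\omega_i^2$ made in [1]. It does not apply to operators that are merely inverse-strongly monotone, such as those in [9].
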